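# The Memory Cost of One-Pass Clustering in Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the memory needed to cluster a stream of $T$ trajectories of length $H$ drawn from a mixture of unknown Markov chains on $S$ states. This answers a question of Lee, Jedra, Proutière and Yun: streaming does force a trade-off between memory and statistical accuracy. For chains at separation $D$, with $H\ge S^2$ and a long stream, exact clustering in one pass takes $S^3/(HD)^{3/2}+S^4/(HD)^3$ bits. This can be the square of the number of parameters, although two passes need only $S^2/(HD)$ bits. We also obtain the optimal memory for shorter trajectories, shorter streams and a given number of mistakes. The lower bound holds for every one-pass algorithm. It rests on a new inequality that limits what later data can reveal about a trajectory that has been mostly forgotten. A polynomial-time two-stage algorithm matches it.

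## 1 INTRODUCTION

Statistical guarantees for clustering usually assume that the whole data set can be stored. Trajectory data, such as browsing sessions or sequencing reads, often arrive as a stream instead. A streaming learner must decide what to keep of the early trajectories before it knows what distinguishes the clusters.

In a **mixture of Markov chains (MMC)**, each trajectory comes from one of several unknown chains. Greenberg and Shomorony (2019) found the exact recovery threshold for a fixed state space. Kausik et al. (2023) gave an efficient algorithm with finite-sample guarantees, and Khalifa (2026) proved consistency of a distance-based method. Lee et al. (2025) obtained a near-optimal error rate with an algorithm that stores a $T\times S^2$ matrix. In their Appendix J, they ask whether sketching or streaming must cost statistical efficiency. This raises two questions. *(i) How much memory does any one-pass algorithm need for a given error? (ii) Does an efficient algorithm attain this amount?*

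Earlier work on memory mostly concerns estimation, testing and prediction. Lower bounds are known for parity learning (Raz, 2016), correlation detection (Dagan and Shamir, 2018) and tensor PCA (Dudeja and Hsu, 2024). A recent preprint (arXiv:2612.42591) studies memory–sample trade-offs for learning Gaussian mixtures. Closest to our work are Brown et al. (2022) and Feldman et al. (2025), who bound what a learner must retain to classify *future* examples. Streaming algorithms are known for community detection (Yun et al., 2014) and Gaussian mixtures (Raghunathan et al., 2017). Clustering also requires labels for *past* examples, and we show that this can be the dominant cost.

**Contributions.**

*(a)* We prove a memory lower bound for all one-pass algorithms, even when they may postpone their answers indefinitely (Section 3).

*(b)* We give a matching algorithm. It needs no lower bound on stationary probabilities and no bound on likelihood ratios (Section 4).

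*(c)* Together these give the optimal trade-off between memory and mistakes (Theorem 5.1). For streams with $T\ge S^2/(HD)$, the number of bits for exact clustering is as follows, up to logarithmic factors.

| | One pass (necessary and sufficient) | Two passes (sufficient) |
|---|---|---|
| $H\le S^2$ | $\dfrac{S^2}{HD^{3/2}}+\dfrac{S^2}{H^2D^3}$ | $\dfrac{S^2}{HD}$ |
| $H\ge S^2$ | $\dfrac{S^3}{(HD)^{3/2}}+\dfrac{S^4}{(HD)^3}$ | $\dfrac{S^2}{HD}$ |

**Notation.** Let $\Lambda=\log(STH)$, and take $S$ sufficiently large. Constants $c,C>0$ may depend on the fixed parameters $K,\alpha,\tau$ below. We write $f\lesssim g$ for $f\le Cg$ and $f\lesssim_{\log}g$ for $f\le\Lambda^Cg$. The two-sided versions are $\asymp$ and $\asymp_{\log}$. Mutual information is denoted by $I$.

## 2 PROBLEM SETTING

**Mixture of Markov chains.** There are at most $K$ ergodic chains on $[S]$, with kernels $P_k$, stationary laws $\pi_k$ and arbitrary initial laws. Each trajectory independently selects chain $k$ with probability $\alpha_k$ and follows it for $H$ steps. For an edge $e=(s,s')$, put $Q_k(e)=\pi_k(s)P_k(s,s')$ and $\bar Q=\sum_k\alpha_kQ_k$. We fix $K\ge2$, $0<\alpha\le1/2$ and $\tau\ge1$.

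**Assumption 1.** Every chain has weight $\alpha_k\ge\alpha$ and mixing time at most $\tau$. For $k\ne l$,
$$D_{kl}:=\sum_e\frac{(Q_k(e)-Q_l(e))^2}{\bar Q(e)+S^{-2}}\ \ge\ D .$$

Section 5 relates $D$ to total variation and to KL divergence. The answer is expressed through three quantities:
$$A=\frac{S^2}{HD},\qquad B=\min\Big\{A,\frac1D\Big\}\max\Big\{1,\frac AT\Big\},\qquad n_0=\frac{S^2}{(HD)^2}.$$
Informally, $A$ bits describe a good classifier, and $B$ bits describe a trajectory well enough to label it later. No classifier can be learned from fewer than $n_0$ trajectories.

**Assumption 2.** For a large absolute constant $C_0$ (100 suffices),
$$\Lambda^{C_0}\le HD\le S^2\Lambda^{-C_0},\qquad D\le\Lambda^{-C_0},\qquad T\ge\Lambda^{C_0}\big(1+S^2/H+n_0\big).$$

Exact clustering is possible throughout this range, so statistical optimality means making no mistakes. Put $n_1=A/\sqrt B$. Assumption 2 gives
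$$1\le B=\min\{H,S^2\}\max\Big\{\frac1{HD},\frac{n_0}T\Big\}\le\frac{\min\{H,S^2\}}{\Lambda^{C_0}},\qquad 1\le n_1\le\min\Big\{A,\frac T{\Lambda^{C_0/2}}\Big\}.\tag{1}$$

**Learner's objective.** The learner knows the numerical parameters above. It reads the stream once, using $M\ge1$ bits of memory. It writes one label per trajectory to a write-only output, at any time and in any order. Mistakes are counted up to a permutation of the labels.

Let $M^\star(E)$ be the least $M$ for which some randomized learner makes at most $E$ mistakes with probability at least $0.9$, on every instance satisfying Assumption 1.

## 3 FUNDAMENTAL LOWER BOUND

**Theorem 3.1 (Memory lower bound).** Under Assumption 2, let $n$ be an integer with $2\le n\le\min\{T,A/\Lambda^3\}$, and let $E\le n/10$. Then
$$M^\star(E)\gtrsim_{\log}\min\{nB,\ A^2/n\}.$$
If also $n\le cn_0$, then $M^\star(E)\gtrsim_{\log}nB$.

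Both bounds hold already for two equally likely chains with all transition probabilities in $[\frac1{2S},\frac3{2S}]$. They hold even if memory is restricted only between trajectories.

*Proof sketch.* Consider one of the first $n$ trajectories. When it arrives, the memory says little about its label, unless $n\gtrsim n_0$ and $M\gtrsim A^2/n$. Afterwards the memory holds, on average, $M/n$ bits about it. We want to conclude that later data cannot recover its label when $M/n\ll B$.

The obstacle is that later data may also help to *decode* the memory. We therefore use chains that agree on a random half of their perturbable edges. The observations on these null edges carry no information about the labels. Yet revealing a small fraction of them helps to decode the memory at least as much as revealing both kernels (Lemma A.2). Applying this comparison backwards in time removes the later trajectories one by one. Appendix A has the full proof. ∎

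**Remark 1 (Earlier techniques).** The bound at arrival uses strong data processing, as in Braverman et al. (2016) and Feldman et al. (2025). Replacing a channel by an erasure channel one coordinate at a time appears in Polyanskiy and Wu (2017). Ordinary erasures would disclose the label here. The new step is to reveal only null coordinates and to charge the difference to the memory.

The proof also applies to Gaussian mixtures.

**Corollary 3.2.** Let $\Lambda=\log(dT)$, $\Lambda^{C_0}\le\Delta^2\le d\Lambda^{-C_0}$ and $T\ge d/\Delta^2$. Consider balanced mixtures of two identity-covariance Gaussians in $\mathbb R^d$ whose means are at least $\Delta$ apart. Exact one-pass clustering of $T$ samples requires
$$M\gtrsim_{\log}(d/\Delta^2)^{3/2}+d^2/\Delta^6 .$$

## 4 TWO-STAGE ALGORITHM

Stage I learns a compressed classifier from the first $n$ trajectories, and every later trajectory is labeled on arrival. Stage II uses those later labels to settle the first $n$. Assumptions 1 and 2 hold throughout this section.

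### 4.1 Stage I. Learning a Compressed Classifier

**Hashed embedding.** We use a reweighted CountSketch (Charikar et al., 2002), related to the domain compression of Acharya et al. (2020). Draw $\varphi:[S]^2\to[m]$ from a universal hash family. Independently, draw a constant number of independent, four-wise independent sign functions $\epsilon_i$. Put $q_j=\bar Q(\varphi^{-1}(j))$. For weights $w_j\asymp q_j+1/m$, define
$$\xi(e)=c\,\Big(\epsilon_i(e)\,\mathbf 1\{\varphi(e)=j\}/\sqrt{w_j}\Big)_{i,j}\in\mathbb R^{O(m)}.\tag{2}$$

Keep one transition in every $\lceil C\tau\Lambda\rceil$ steps. Group the kept transitions into blocks of size $h=\lfloor H/(\tau\Lambda^3)\rfloor$, so that a trajectory has $\Omega(\Lambda^2)$ blocks. A block gives the vector $y=h^{-1/2}\sum_e\xi(e)$. Let $\mathrm{med}_v(t)$ be the median of $\langle v,y\rangle$ over $\lceil C\Lambda\rceil$ designated blocks of trajectory $t$. For a list $\mathcal V$ of unit vectors, set
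$$\mathrm{dist}(t,t')=\max_{v\in\mathcal V}|\mathrm{med}_v(t)-\mathrm{med}_v(t')|,$$
with value zero when the list is empty.

**Algorithm design.** We run a block power method (Mitliagkas et al., 2013; Hardt and Price, 2014) on differences of pairs of samples, a device used by Liu and Li (2022). Pairs that are already separated are discarded, so distant clusters do not hide close ones. Set
$$m=\lceil\Lambda^{20}(A+A^2/n)\rceil,\quad\Delta_{\rm I}^2=c\,hDm/S^2,\quad N_0=\lceil\Lambda^4(1+m/\Delta_{\rm I}^4)\rceil,\quad\Gamma=10^4K^4 .$$

> **Algorithm 1.**
> 1. Estimate the bucket frequencies from $\lfloor n/2\rfloor$ trajectories, and add $1/m$ to obtain $w$. Set $\mathcal V=\emptyset$.
> 2. Repeat for $K^2$ rounds:
>    - Draw a uniform integer $\vartheta\in[9,\Gamma]$. Read fresh trajectories in pairs, and accept a pair if $\mathrm{dist}\le\vartheta$. From unused blocks, form two differences $y,y'$ between the block vectors of each accepted pair.
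>    - Make $\lceil\Lambda\rceil$ runs. Each starts at $v=y/\|y\|$ for a fresh accepted pair and makes $\lceil2\Lambda\rceil$ updates $v\leftarrow g/\|g\|$. Here $g$ averages $\langle v,y\rangle y'$ over $N_0$ fresh accepted pairs.
>    - Add all iterates to $\mathcal V$.
> 3. From trajectory $n+1$ on, assign the label of a stored representative at $\mathrm{dist}\le4$. If there is none, make this trajectory the representative of a new cluster.

**Theoretical analysis.**

**Theorem 4.1 (Stage I).** Let $\Lambda^{30}\max\{n_0,n_1\}\le n\le T/2$. Algorithm 1 runs in polynomial time and uses $\lesssim_{\log}A+A^2/n$ bits. With probability at least $0.95$, it labels every trajectory after the first $n$ correctly.

The proof is in Appendix B.

### 4.2 Stage II. Labeling the Early Trajectories

**Algorithm design.** Draw an independent embedding with $m_2$ buckets and block size $h_2$, where
$$(m_2,h_2)=\begin{cases}(\lceil\Lambda^8B\rceil,\ h)&\text{if }H\ge S^2,\\ (S^2,\ \lceil\Lambda^8B\rceil)&\text{if }H<S^2.\end{cases}$$
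The *ticket* of a trajectory lists the nonzero signed bucket counts of $\lceil C\Lambda\rceil$ blocks. It can be computed before anything has been learned.

> **Algorithm 2.**
> 1. While running Algorithm 1, store tickets for the first $n$ trajectories. From the next $\lceil\Lambda^2\rceil$, store one reference ticket per cluster.
> 2. Use half of the remaining stream to estimate the weights of the new embedding. Use the other half, with its assigned labels, to compute the empirical mean $\hat\xi_k$ of $\xi$ in each cluster. Keep counters only for buckets that occur in a ticket.
> 3. For each early ticket and each pair $k,l$, take the median of $\langle\hat\xi_k-\hat\xi_l,y\rangle$ over its blocks. Of $k$ and $l$, the cluster whose reference has the closer median wins. Output the cluster that wins all its comparisons.

**Theoretical analysis.**

**Theorem 4.2 (Stage I+II).** With $n=\lceil\Lambda^{30}\max\{n_0,n_1\}\rceil$, Algorithm 2 runs in polynomial time and uses $\lesssim_{\log}A\sqrt B+n_0B$ bits. It clusters all trajectories exactly with probability at least $0.9$.

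The proof is in Appendix C.

## 5 DISCUSSIONS

**(1) Matching upper and lower bounds.**

**Theorem 5.1 (Optimal trade-off).** Under Assumption 2, for $0\le E\le\min\{T,A\}\Lambda^{-C_0}$,
$$M^\star(E)\asymp_{\log}\begin{cases}A\sqrt B+n_0B&\text{if }E\le n_0\Lambda^{-C_0},\\[2pt] \min\{A\sqrt B,\ A^2/E\}&\text{if }E\ge(1+n_0)\Lambda^{C_0}.\end{cases}$$

*Proof.* Note that $A\sqrt B=n_1B=A^2/n_1$. Theorem 3.1 with $n=\max\{2,10E,\lfloor n_1/\Lambda^3\rfloor\}$ gives
$$M^\star(E)\gtrsim_{\log}\min\{A\sqrt B,\ A^2/(E+1)\}.$$
This is the lower bound in the second case, and in the first case when $n_0\lesssim n_1$. For larger $n_0$, take $n=\lfloor cn_0\rfloor$.

Theorem 4.2 gives the first upper bound. In the second case, suppose that $E\ge\Lambda^{30}n_1$. Then apply Theorem 4.1 with $n=E$ and guess the first $n$ labels. Otherwise $n_0\le n_1$, and Theorem 4.2 gives $A\sqrt B\lesssim_{\log}A^2/E$. ∎

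**(2) Comparison with Lee et al. (2025).** Take $H=S^2$, with $HD$ and $T/S^2$ polylogarithmic. Exact clustering then needs about $S^4$ bits. This is the size of their entire data matrix, so no one-pass method saves more than logarithmic factors. Allowing $n_0\Lambda^{C_0}$ mistakes lowers the requirement to about $S^2$ bits.

At the other end, where $HD\asymp_{\log}S^2$, polylogarithmic memory gives exact clustering. Our algorithm also allows $H\asymp_{\log}1/D$, whereas their guarantee requires $H\gtrsim S^2\log T$.

**(3) Different gaps.** Cauchy–Schwarz gives $D_{kl}\ge\frac12\|Q_k-Q_l\|_1^2$. Lee et al. use the gap
$$\mathcal D_\pi=\min_{k\ne l}\sum_s\pi_k(s)\,\mathrm{KL}(P_k(s,\cdot)\,\|\,P_l(s,\cdot)).$$
If all transition probabilities are of order $1/S$, then $D_{kl}\gtrsim\mathrm{KL}(Q_k\|Q_l)\ge\mathcal D_\pi$. Our hard instances have this form and satisfy $\mathcal D_\pi\ge D$. So Theorem 5.1 also holds for that class, with separation measured by $\mathcal D_\pi$.

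**(4) A second pass.** Run Stage I with $n=\lfloor T/2\rfloor$. Label the first half of the stream in a second pass, using blocks that were left unused. This takes $\lesssim_{\log}A+A^2/T$ bits. The extra cost in Theorem 5.1 therefore comes from being unable to revisit early data.

**(5) Limitations.** We have not optimized the logarithmic factors or the dependence on $K,\alpha,\tau$. The algorithm uses the random order of the labels and a known lower bound $D$. Theorem 5.1 does not cover $TH\ll S^2$, constant $D$, or $E\gg A$.

## 6 CONCLUSION

A one-pass learner must remember the early trajectories until it has learned to classify them. A smaller classifier takes longer to learn, so more trajectories must be remembered. Balancing these two costs gives the optimal memory, and no encoding of the stream does better by more than logarithmic factors.

## A PROOF OF THEOREM 3.1 – FUNDAMENTAL LOWER BOUND

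### A.1 An array problem

Let $\mathsf P_{-1},\mathsf P_0,\mathsf P_1$ be probability measures whose likelihood ratios $\ell_\theta=d\mathsf P_\theta/d\mathsf P_0$ satisfy
$$|\ell_\theta-1|\le a\le\tfrac12,\qquad\mathbb E_0(\ell_\theta-1)^2\le\gamma.\tag{3}$$
Draw independent uniform signs $z_1,\dots,z_T$ and independent uniform $U_1,\dots,U_d\in[0,1]$. Set $\theta_j=0,1,-1$ according as $U_j$ lies in $[0,\frac12]$, $(\frac12,\frac34]$ or $(\frac34,1]$. Given these, draw $X_{tj}\sim\mathsf P_{z_t\theta_j}$ independently. Call column $j$ *null* if $\theta_j=0$.

The learner reads the rows $X_t$ in order and must recover the $z_t$. In this problem, $\Lambda$ is any sufficiently large number with $dT\le e^{2\Lambda}$. Put $\nu_u=(a^2+u\gamma)\Lambda^2$ and $\zeta=e^{-10\Lambda}$.

**Proposition A.1.** Let $2\le n\le T$ and $\nu_n\le c_1$, for a small constant $c_1$. If an $M$-bit learner makes at most $n/10$ mistakes with probability at least $0.8$, then
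$$1\ \lesssim\ \Lambda^2\min\{1,T\gamma\}\frac{a^2M}n+\gamma\min\{\nu_nM,\ nd\gamma\}.$$

We use three elementary facts.

**(F1)** For laws $\mu,\mu'$ on $\{-1,0,1\}$, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality give
$$\mathrm{KL}\Big(\sum_\theta\mu_\theta\mathsf P_\theta\,\Big\|\sum_\theta\mu'_\theta\mathsf P_\theta\Big)\le2\gamma\|\mu-\mu'\|_1^2\le4\gamma\,\mathrm{KL}(\mu\|\mu').$$
So the channel from $\theta_j$ to an entry with known row label contracts information by a factor $4\gamma$.

**(F2)** Suppose that a sign $z$ has law $(\pi_+,\pi_-)$, and that $O$ has conditional laws $R_\pm$ and marginal $R$. Then
$$\pi_+\pi_-\int\big(\sqrt{dR_+}-\sqrt{dR_-}\big)^2\ \le\ I(z;O)\ \le\ \pi_+\pi_-\int\frac{(dR_+-dR_-)^2}{dR}.$$
This follows by bounding each $\mathrm{KL}(R_z\|R)$ between the squared Hellinger distance and $\chi^2$.

**(F3)** Fix $t$ and $u$ with $\nu_u\le2c_1$. For the column $\mathbf x_j=(X_{1j},\dots,X_{uj})$, put
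$$L_\theta(\mathbf x_j)=\prod_{i\le u,\ i\ne t}\ell_{z_i\theta}(X_{ij}).$$
Call the column *typical* if $|L_\theta-1|\le C\sqrt{\nu_u}$ for all $\theta$. We take $c_1$ small enough that this bound is at most $\frac12$. Given $\theta_j$ and the labels, the summands of $\log L_\theta$ are independent and bounded by $2a$. Their means and second moments are $O(\gamma)$. By Bernstein's inequality, a column is atypical with probability at most $\zeta$.

In the next two lemmas we fix $t$, write $z=z_t$, and condition on all other labels.

For $p\le\frac14$, let $G^p_{u,j}$ equal $(U_j,\mathbf x_j)$ if $U_j\le p$, and a blank symbol otherwise. Thus $G_u^p=(G^p_{u,j})_j$ reveals some null columns, up to row $u$. Let $\mathcal F$ consist of all labels, all $U_j$ and all null columns. Given $\mathcal F$, the entries of the array are independent.

### A.2 Replacing later data by null columns

**Lemma A.2.** Let $u\ge t$ with $\nu_u\le2c_1$, and let $Y$ be a finite-valued function of the first $u$ rows. Take either $O=\theta$ and $\eta=1$, or $O=X_{u+1}$ and $\eta=4\gamma$. There is a constant $C_2$ such that, whenever $p'=p+C_2\eta\nu_u\le\frac14$,
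$$I(z;Y,G_u^p,O)\ \le\ I(z;Y,G_u^{p'})+C\eta a^2\,I(X_t;Y\mid\mathcal F)+Cd\zeta .$$

*Proof.* We drop the subscript $u$ and replace $(G_j^p,O_j)$ by $G_j^{p'}$, one column at a time. At step $j$, let $V$ consist of $Y$ and the current side information on all other columns. Both versions of column $j$ determine $G_j^p$, so the information lost at this step is
$$I(z;O_j\mid V,G_j^p)-I(z;G_j^{p'}\mid V,G_j^p).\tag{4}$$
Both terms vanish on $\{U_j\le p\}$. Condition on $\{U_j>p\}$, under which $\theta_j$ has probabilities $w_\theta\ge\frac14$. Fix a value $v$ of $V$ and put $\pi_\pm=\mathbb P(z=\pm1\mid v)$. We may assume that both are positive.

Given $z$ and $\mathbf x_j$, the variable $V$ is independent of $U_j$. Hence there are functions $g_\pm\ge0$ such that the law of $(\theta_j,\mathbf x_j)$ given $(v,z)$ is
$$w_\theta\,L_\theta(\mathbf x)\,\ell_{z\theta}(x_t)\,g_z(\mathbf x)\,\mathsf P_0^{\otimes u}(d\mathbf x).\tag{5}$$
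The term $\theta=0$ shows that $\mathbb E_0g_z\le4$. Put $\mathfrak h^2=\mathbb E_0(\sqrt{g_+}-\sqrt{g_-})^2$.

*The information in $G_j^{p'}$.* Given $(v,z)$, the column is revealed and lies in $d\mathbf x$ with probability $\frac{p'-p}{1-p}g_z(\mathbf x)\mathsf P_0^{\otimes u}(d\mathbf x)$. By (F2),
$$I(z;G_j^{p'}\mid v)\ge(p'-p)\,\pi_+\pi_-\,\mathfrak h^2.\tag{6}$$

*The information in $\theta_j$.* Let $R_z$ be the law of $\theta_j$ given $(v,z)$. Define
$$\psi_j=1-1/\ell_{z\theta_j}(X_{tj}),\qquad b_z(\theta)=\mathbb E[\psi_j\mathbf 1\{\theta_j=\theta\}\mid v,z].$$
By (5), $R_z(\theta)=w_\theta\mathbb E_0[L_\theta g_z]+b_z(\theta)$. Therefore $R_+(\theta)-R_-(\theta)=w_\theta\mathbb E_0[g_+-g_-]+r(\theta)$, where
$$r(\theta)=w_\theta\mathbb E_0[(L_\theta-1)(g_+-g_-)]+b_+(\theta)-b_-(\theta).$$
The differences sum to zero over $\theta$, so $\|R_+-R_-\|_1\le2\|r\|_1$.

Consider the first term of $r$. Typical columns contribute at most $C\sqrt{\nu_u}\,\mathbb E_0|g_+-g_-|\lesssim\sqrt{\nu_u}\,\mathfrak h$, by Cauchy–Schwarz. By (5), atypical columns contribute at most $C\sum_z\mathbb P(\text{atypical}\mid v,z)$. Using $\pi_+\pi_-\le\pi_z$ and Jensen's inequality, we obtain
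$$\pi_+\pi_-\|R_+-R_-\|_1^2\lesssim\nu_u\pi_+\pi_-\mathfrak h^2+\mathbb P(\text{atypical}\mid v)+\mathbb E\big[\mathbb E[\psi_j\mid V,z,\theta_j]^2\,\big|\,v\big].\tag{7}$$

Given $z$ and a typical column, each value of $\theta_j$ has probability at least $1/36$. So if $\mathbb P(\text{atypical}\mid v)\le\frac12$, then (F2) bounds $I(z;\theta_j\mid v)$ by 72 times the left side of (7). Otherwise, $I(z;\theta_j\mid v)\le\log2\le2\,\mathbb P(\text{atypical}\mid v)$. In both cases $I(z;\theta_j\mid v)$ is at most a constant times the right side of (7).

*Comparison.* We have $I(z;O_j\mid v)\le\eta\,I(z;\theta_j\mid v)$, trivially or by (F1). For $C_2$ large, (6) cancels the term containing $\mathfrak h^2$.

All variables conditioned on above are functions of $(Y,\mathcal F,O)$. Also, $O$ is independent of the first $u$ rows given $\mathcal F$. Averaging over $v$ and applying Jensen's inequality therefore bounds (4) by
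$$C\eta\,\mathbb E\big[\mathbb E[\psi_j\mid Y,\mathcal F]^2\big]+C\zeta .$$
Since $|\psi_j|\le2a$ and $\mathbb E[\psi_j\mid\mathcal F]=0$, Pinsker's inequality bounds the expectation by $8a^2I(X_{tj};Y\mid\mathcal F)$. Conditional independence gives $\sum_jI(X_{tj};Y\mid\mathcal F)\le I(X_t;Y\mid\mathcal F)$. Summing over $j$ completes the proof. ∎

### A.3 The information available on arrival

**Lemma A.3.** Let $t\le n$, $\nu_n\le c_1$ and $p\le\frac14$. If $Y$ is an $O(M)$-bit function of the first $t-1$ rows, then
$$I(z;Y,G^p_{t-1},X_t)\lesssim\gamma\min\{\nu_nM,\ nd\gamma\}+d\zeta .$$

*Proof.* The variable $G^p_{t-1}$ is independent of $z$, so we condition on it. Each $\theta_j$ remains symmetric, so $X_t$ is independent of $z$. So is $Y$. Hence
$$I(z;Y,X_t)=I(z;X_t\mid Y)\le I(X_t;Y\mid z).$$
Now condition on $z$ as well, and let $\mathbf x_j$ denote the first $t-1$ entries of column $j$. The triples $(\theta_j,\mathbf x_j,X_{tj})$ are independent over $j$. The chain rule, data processing and (F1) give
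$$I(X_t;Y)\le\sum_jI(X_{tj};Y,\mathbf x_{<j})\le4\gamma\sum_jI(\theta_j;Y,\mathbf x_{<j}).$$
Each summand is at most $I(\theta_j;\mathbf x_j)\le n\gamma$, which proves one bound.

For the other, note that revealed columns contribute zero. For an unrevealed typical column, $\mathbb P(\theta_j=\theta\mid\mathbf x_j)=w_\theta+O(\sqrt{\nu_n})$, with $w_\theta\ge\frac14$. Bound the information by $\chi^2$, and apply Pinsker's inequality to the typical part. This gives
$$I(\theta_j;Y,\mathbf x_{<j})\lesssim\nu_nI(\mathbf x_j;Y,\mathbf x_{<j})+\zeta.$$
The informations on the right sum to at most the entropy of $Y$. ∎

### A.4 Proof of Proposition A.1

By averaging, we may fix the learner's randomness. Let $W_u$ be its memory after row $u$. For distinct $t,t'\le n$, let $Y_u$ consist of $W_u$ and any labels written so far for $t$ and $t'$.

Predict that $z_t=z_{t'}$ exactly when the final labels of $t$ and $t'$ agree. For a uniform pair $(t,t')$, this is correct with probability at least $0.8^2$. Let $\mathcal I_{t,t'}$ be the information that these two final labels carry about $z_t$, given all other true labels. By Fano's inequality, the average of $\mathcal I_{t,t'}$ is at least $0.03$.

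Set $N=T$ if $\nu_T\le2c_1$, and $N=n$ otherwise. In the latter case $T\gamma\Lambda^2\ge c_1$. Hence $\omega:=4N\gamma+\mathbf 1\{N<T\}$ satisfies
$$\omega\le2,\qquad\omega\lesssim\Lambda^2\min\{1,T\gamma\}.$$
Put $J_u(p)=I(z_t;Y_u,G_u^p\mid z_{-t})$ and $\beta_{t,u}=1+I(X_t;W_u\mid\mathcal F)$. Since $Y_u$ adds $O(1)$ bits to $W_u$, we have $I(X_t;Y_u\mid\mathcal F)\lesssim\beta_{t,u}$.

If $N=T$, then $\mathcal I_{t,t'}\le J_N(0)$. If $N<T$, the remaining rows can be simulated from $\theta$ and $z_{-t}$. Lemma A.2 with $O=\theta$ then gives
$$\mathcal I_{t,t'}\le J_N(C_2\nu_N)+Ca^2\beta_{t,N}+Cd\zeta.$$
Next, $(Y_{u+1},G^p_{u+1})$ is a function of $(Y_u,G_u^p,X_{u+1})$. For $t\le u<N$, Lemma A.2 with $O=X_{u+1}$ gives
$$J_{u+1}(p)\le J_u(p+4C_2\gamma\nu_u)+C\gamma a^2\beta_{t,u}+Cd\zeta .$$
Iterate this down to $u=t$. The parameter $p$ stays below $C_2\omega\nu_N\le\frac14$, and Lemma A.3 with $Y=Y_{t-1}$ bounds $J_t(p)$.

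The rows are independent given $\mathcal F$, so $\sum_{t\le n}\beta_{t,u}\le n+M$ for every $u$. Averaging over $(t,t')$ yields
$$0.03\le C\omega a^2(1+M/n)+C\gamma\min\{\nu_nM,nd\gamma\}+CTd\zeta .$$
For large $\Lambda$, the terms $C\omega a^2$ and $CTd\zeta$ sum to less than $0.01$. ∎

### A.5 Reduction to Markov chains

Choose a set $L$ of $\lfloor S/2\rfloor$ states, and $\lfloor S/4\rfloor$ disjoint pairs $(s_+,s_-)$ outside $L$. A column $j$ consists of a state $s\in L$ and a pair, so $d\sim S^2/8$. With $\delta=3\sqrt D$, define
$$P_z(s,s_\pm)=(1\pm\delta z\theta_j)/S,\qquad z\in\{-1,1\}.$$
All other transition probabilities equal $1/S$, and the initial law is uniform.

Both chains have mixing time one, and every state of $L$ has stationary mass $1/S$. With probability $1-o(1)$, at least $S^2/20$ columns are non-null. Then $D_{+-}$ and $\mathcal D_\pi$ are both at least $4\delta^2/20\ge D$, so Assumption 1 holds.

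Classify each state as belonging to $L$, to a pair, or to neither. Along a trajectory these classes are i.i.d., with a law that does not depend on $(z,\theta)$. Given the classes, the steps from $L$ to a pair are independent. Each such step draws a uniform column $j$ and a sign of mean $\delta z\theta_j$. All other states are uniform in their class. So a trajectory can be simulated from $H$ such draws without knowing $(z,\theta)$.

Let $\mathsf P_\theta$ be the law of two independent Poisson counts with means $(1\pm\delta\theta)H/d$. A row of the array, listed in random order, supplies at least $H$ draws except with probability $e^{-cH}$. Its likelihood ratios satisfy
$$\mathbb E_0(\ell_\theta-1)^2\le e^{2H\delta^2/d}-1\lesssim1/A.$$
Put $b=\min\{A,1/D\}$. By Bernstein's inequality, $\max_\theta|\log\ell_\theta|\le C\Lambda/\sqrt b$ outside an event of probability $\zeta$ under each of the three laws. Condition each law on the complement of this event. The array changes by $o(1)$ in total variation, and (3) now holds with
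$$a^2\lesssim\Lambda^2/b,\qquad\gamma\lesssim1/A .$$

A successful MMC learner thus gives a learner as in Proposition A.1. Moreover, $n\le A/\Lambda^3$ ensures $\nu_n\le c_1$. We obtain
$$1\lesssim\frac{\Lambda^4M}{nB}+\min\Big\{\Lambda^4M\Big(\frac1{Ab}+\frac n{A^2}\Big),\ \frac n{n_0}\Big\}.$$
Since $n\le\min\{T,A\}$, we have $nB\le Ab$. Both claims of Theorem 3.1 follow. ∎

**Proof of Corollary 3.2.** Take $\mathsf P_\theta=\mathcal N(\theta\Delta/\sqrt d,1)$. With probability $1-o(1)$, the two means are at least $\Delta$ apart. The same truncation gives the last display with $A=b=B=d/\Delta^2$ and $n_0=d/\Delta^4$. Choose $n=\lfloor\sqrt A\rfloor$, and also $n=\lfloor cn_0\rfloor$ when this is at least 2. ∎

## B PROOF OF THEOREM 4.1 – COMPRESSED CLASSIFIER

By the mixing assumption, the kept transitions can be coupled to independent draws from their laws $Q_k$, given the labels. The coupling fails with probability at most $TH2^{-C\Lambda}=o(1)$. We work with the independent draws.

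**Lemma B.1.** Let $m\le S^2$. With probability at least $0.99$ over the hash functions, the embedding (2) satisfies
$$\mathbb E_{Q_k}\xi\xi^\top\preceq\mathrm{Id},\qquad\|\mathbb E_{Q_k}\xi-\mathbb E_{Q_l}\xi\|^2\gtrsim Dm/S^2\quad(k\ne l).$$
If $N'\ge\Lambda^2$ and $N'h\ge\Lambda^2m$, then $N'$ trajectories give weights $w_j\asymp q_j+1/m$ with probability $1-o(1)$.

*Proof.* The first bound follows from $Q_k(\varphi^{-1}(j))\le q_j/\alpha$, once $c$ in (2) is small enough.

Put $f=Q_k-Q_l$ and $\bar w_j=q_j+1/m$. Universality gives
$$\mathbb E\,\bar w_{\varphi(e)}\le\bar Q(e)+2/m\le(2S^2/m)(\bar Q(e)+S^{-2}).$$
Average the ratio $\bar w_{\varphi(e)}/(\bar Q(e)+S^{-2})$ with weights proportional to $f(e)^2/(\bar Q(e)+S^{-2})$. By Markov's and Jensen's inequalities, with probability $0.995$ every pair $k\ne l$ satisfies
$$F:=\sum_ef(e)^2/\bar w_{\varphi(e)}\gtrsim Dm/S^2.$$
Given $\varphi$, one sign function contributes $\sum_j\big(\sum_{\varphi(e)=j}\epsilon(e)f(e)\big)^2/\bar w_j$. This has mean $F$ and second moment at most $3F^2$. By the Paley–Zygmund inequality, it is at least $F/2$ with probability at least $1/12$. So $O(\log K)$ sign functions suffice for all pairs.

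Finally, with high probability the label frequencies among the $N'$ trajectories are within a factor two of the $\alpha_k$. Given the labels, Chernoff's bound and a union bound over buckets give the claim on the weights. ∎

By (1), $m\le S^2$. Also $m\le3\Lambda^{20}A\sqrt B$, while $nh\gtrsim\Lambda^{27}n_1H\ge\Lambda^{27}A\sqrt B$. So Lemma B.1 applies. Block vectors have covariance at most the identity, and their means $\mu_k$ are at least $\Delta_{\rm I}$ apart. Moreover,
$$\Delta_{\rm I}^2\gtrsim\frac m{\Lambda^3A}\ge\Lambda^{17},\qquad\frac m{\Delta_{\rm I}^4}\lesssim\frac n{\Lambda^{14}}.\tag{8}$$

**The filter.** By Chebyshev's and Hoeffding's inequalities, with probability $1-o(1)$ every median that is computed lies within 2 of the corresponding $\langle v,\mu_k\rangle$. For a pair of type $(k,l)$, $\mathrm{dist}$ is then within 4 of
$$\rho_{kl}=\max_{v\in\mathcal V}|\langle v,\mu_k-\mu_l\rangle|.$$
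With probability at least $0.99$, no round draws $\vartheta$ within 4 of any $\rho_{kl}$. We may therefore analyze the ideal filter, which accepts exactly the types with $\rho_{kl}<\vartheta$. Each accepted type has probability at least $\alpha^2$.

Call a type *resolved* if $\rho_{kl}\ge2\Gamma$. Resolved types are never accepted. We claim that a round which accepts some type with $k\ne l$ resolves an accepted type, with probability $1-o(1)$.

**The power method.** Let $u=\mu_k-\mu_l$ for a random accepted pair. Let $R\ge\Delta_{\rm I}$ be the largest possible value of $\|u\|$. Let $(\lambda,v_\star)$ be a top eigenpair of $\Sigma=\mathbb E\,uu^\top$, so that $\lambda\ge\alpha^2R^2$.

Some accepted type has $|\langle u,v_\star\rangle|\ge\alpha R$. Hence each run starts, with probability at least $\alpha^2/2$, from a vector satisfying
$$|\langle v,v_\star\rangle|\ge cR/(R+\sqrt m).\tag{9}$$
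With probability $1-o(1)$ some run does so. Consider the first such run.

Suppose that its current iterate satisfies (9), and that $|\langle v,u\rangle|<2\Gamma$ for every accepted type. Since $y$ and $y'$ are independent given the type,
$$\mathbb Eg=\Sigma v,\qquad\|\Sigma v\|\lesssim R,\qquad\mathbb E\|g-\Sigma v\|^2\lesssim\frac{R^2+m}{N_0},\qquad\operatorname{Var}\langle g,v_\star\rangle\lesssim\frac{R^2}{N_0}.$$
By Chebyshev's inequality, except with probability $O(\Lambda^{-2})$,
$$\|g\|\le CR+\frac{R^2}\Lambda,\qquad|\langle g,v_\star\rangle-\lambda\langle v,v_\star\rangle|\le\frac{R^3}{\Lambda\sqrt{R^4+m}}\le\frac\lambda2|\langle v,v_\star\rangle|.$$
So the update at least doubles $|\langle v,v_\star\rangle|$. This quantity starts above $c/S$ and cannot exceed one. Within $2\Lambda$ updates, some iterate must therefore have $|\langle v,u\rangle|\ge2\Gamma$ for an accepted type. This proves the claim.

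**Conclusion.** If a round accepts no type with $k\ne l$, then all these types already have $\rho_{kl}>8$. The $\rho_{kl}$ never decrease, so after $K^2$ rounds they all exceed 8. Step 3 is then correct.

By (8), Step 2 reads $O(\Lambda^2N_0)=o(n)$ trajectories with high probability. The algorithm stores $O(\Lambda^2)$ vectors of dimension $O(m)$, and hash seeds of $O(\Lambda)$ bits. Rounding coordinates toward zero at $O(\Lambda)$ bits introduces errors that are negligible relative to (9). ∎

## C PROOF OF THEOREM 4.2 – EARLY TRAJECTORIES

By (1), we have $n\le T/2$, $m_2\le S^2$ and $h_2\le h$. When Stage I succeeds, Stage II receives the true labels up to a permutation. It therefore suffices to analyze Stage II with true labels.

With probability $1-o(1)$, every cluster gets a reference ticket. Lemma B.1 applies to the second embedding because $TH\ge\Lambda^{C_0}S^2$.

Fix $k\ne l$. Put $u=\mathbb E_{Q_k}\xi-\mathbb E_{Q_l}\xi$ and $v=\hat\xi_k-\hat\xi_l$. Each empirical mean uses at least $N_2\gtrsim Th$ transitions. Since $\|u\|^2\gtrsim Dm_2/S^2$, the choice of $(m_2,h_2)$ gives
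$$h_2\|u\|^2\gtrsim\Lambda^5\max\{1,A/T\},\qquad\frac{N_2\|u\|^2}{m_2}\gtrsim\frac T{\Lambda^3A},\qquad N_2\|u\|^2\gtrsim\Lambda^5 .$$
By Chebyshev's inequality, with probability $1-o(1)$ we have $\langle v,u\rangle\ge\|u\|^2/2$ and $\|v-u\|^2\le\Lambda m_2/N_2$. Therefore
$$\frac{h_2\langle v,u\rangle^2}{\|v\|^2}\gtrsim h_2\|u\|^2\min\Big\{1,\frac{N_2\|u\|^2}{\Lambda m_2}\Big\}\gtrsim\Lambda .$$
So the means of $\langle v,y\rangle$ under clusters $k$ and $l$ differ by more than $8\|v\|$.

Given the hash functions and the labels, the tickets are independent of $v$ and of the weights. Hence, with probability $1-o(1)$, every ticket median is within $2\|v\|$ of its mean. The true cluster then wins all its comparisons. The total failure probability is at most $0.05+0.01+o(1)$.

Each ticket has $O(\Lambda\min\{m_2,h_2\})\lesssim_{\log}B$ nonzero entries. The comparisons involve only buckets that occur in tickets, so the counters kept in Step 2 suffice. The total memory is
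$$\lesssim_{\log}A+A^2/n+nB\ \lesssim_{\log}\ A\sqrt B+n_0B.\qquad∎$$
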